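# Zeroth-Order Feedback Exposes Client Features in Vertical Federated Learning: A Sharp $T^{1/4}$ Threshold

Claude

*Autonomous unpublished manuscript*

VFL-CZOFO [1] answers each embedding with a zeroth-order (ZO) gradient estimate, whose noise is meant to hide the server's labels. The server knows this noise. The client writes it into its weights and then sends more embeddings. **What does the returning noise reveal about the client?**

We answer this for the step size and compression level used in [1] for a run of $T$ iterations. The noise reveals the client's tangent kernel on precisely the directions in which the reply is random, and it does so at a sharp threshold of $T^{1/4}$ iterations. A passive server can then recover all angles between the raw feature vectors of a generic two-layer client, without knowing its weights or activation. Exact gradients, or ZO directions drawn without replacement, reveal only a bounded number of embedding-sized vectors per sample for $T^{1/2-\varepsilon}$ iterations.

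## A Notation Table

Client 1 is the victim, and its index is omitted where possible. The problem instance is fixed while $T\to\infty$. Constants may depend on the instance, and $a\ll b$ means $a/b\to0$.

Table 1: Notation

| **Model** | |
|---|---|
| $M,\ N,\ d,\ k$ | Numbers of clients and samples, the victim's feature dimension, and the embedding dimension ($k\ge2$) |
| $X=(x_1,\dots,x_N)$ | The victim's nonzero feature vectors |
| $\theta=(w_0,w_1,\dots,w_M)$ | Parameters of the server and the clients |
| $f=\frac1N\sum_i f_i(w_0,h_{1,i},\dots,h_{M,i})$ | Loss, where $h_{m,i}$ is client $m$'s embedding of sample $i$ |
| **At initialization** | |
| $h_j,\ J_j$ | The victim's embedding of sample $j$ and its Jacobian in $w_1$ |
| $K_{ji}=J_jJ_i^\top$ | The $k\times k$ blocks of the tangent kernel |
| $g_i=\nabla_{h_{1,i}}f_i$ | Gradient at the victim's embedding |
| $\dot h_j=-\frac1{MN}\sum_iK_{ji}g_i$ | Velocity of that embedding |
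| **During training** | |
| $\eta=\mu=T^{-1/2}$ | Step size and ZO radius |
| $n$ | Number of iterations observed |
| $h_j(t)$ | The victim's embedding of sample $j$ at iteration $t$ |
| $S_i(t)$ | Sum of the replies sent to the victim for sample $i$ before iteration $t$ |

## B Assumptions

The server keeps a table of compressed embeddings, filled at initialization. At iteration $t$, client $m_t$ sends a compressed embedding of sample $i_t$, which overwrites its entry. The server sends a reply $v_t\in\mathbb R^k$ and takes a gradient step of size $\eta$ on that row of the table. The client performs
$$w_{m_t}^{t+1}=w_{m_t}^t-\eta\,\big(\partial h_{m_t,i_t}/\partial w_{m_t}\big)^\top v_t .$$

Assumptions B.1 and B.2 concern the model and the schedule. The first includes ReLU networks with no zero initial preactivation. The second gives the bounded delay required in [1]. Independent sampling is treated in Section E.

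**Assumption B.1. Local Smoothness:** Near their initial arguments, the embeddings are $C^\infty$ in weights and features, and the $f_i$ are $C^\infty$.

**Assumption B.2. Epochs:** Each epoch of $MN$ iterations visits every pair $(m,i)$ once. The orders are arbitrary and fixed in advance.

Assumptions B.3 and B.4 concern the messages. Squared compression errors are $O(1/\sqrt T)$, as in [1, Section D.7].

**Assumption B.3. Compression:** Embeddings are rounded coordinatewise to a grid of spacing $\Delta=\sqrt\eta$ with a public, uniformly random offset. Rounding is either *plain* or *dithered*. In the dithered case, the client first adds to each coordinate two fresh, private, independent uniform variables on $[-\Delta/2,\Delta/2]$. This makes rounding unbiased [2]. The backward compression error satisfies $\|\gamma_t\|=O(\sqrt\eta)$.

**Assumption B.4. Reply Mechanism:** Let $g^t$ be the gradient of $f_{i_t}$ in the active client's entry, evaluated on the current table. Then
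$$v_t=\Lambda_tg^t+\zeta_t+\gamma_t+O(\eta),$$
where the matrices $\Lambda_t$ and vectors $\zeta_t$ are bounded and are drawn by the server independently of the compressors' randomness. We consider two types of replies.

- *Memoryless:* the pairs $(\Lambda_t,\zeta_t)$ are i.i.d. with a fixed law and mean $(I,0)$.
- *Balanced:* $\zeta_t=0$, and time is divided into periods of a fixed number of epochs. In each period, the $\Lambda_t$ used for any one pair $(m,i)$ average to $I$.

For memoryless replies, let $\Psi_i=\operatorname{Cov}(\Lambda_tg_i+\zeta_t)$, and let $\Pi_i$ be the orthogonal projector onto its range.

VFL-CZOFO averages finite differences along $q\ge1$ independent uniform unit vectors $u_1,\dots,u_q$. By Taylor's theorem it is memoryless with $\zeta_t=0$, and the fourth moments of the sphere give
$$\Lambda_t=\frac kq\sum_{s=1}^qu_su_s^\top,\qquad \Psi_i=\frac{k\|g_i\|^2I+(k-2)g_ig_i^\top}{q(k+2)} .$$
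Thus **$\Pi_i=I$ whenever $g_i\ne0$.**

Exact gradients are balanced. So is *ZO without replacement*, in which each $u_s$ runs through an orthonormal basis during each group of $k$ visits to a pair.

## C Security Analysis

### C.1 Leakage Caused by a Stochastic Reply

**Definition C.1. Simulable View:** The view $V_n$ consists of all messages in the first $n$ iterations, together with the data, weights and randomness of every party except the victim. It is *simulable from* a summary of the victim if those parties, given only the summary, can sample a law within $o(1)$ of that of $V_n$ in total variation.

**Theorem C.2. Kernel Leakage.** *Under Assumptions B.1–B.4, memoryless replies satisfy the following.*

1. *Let $T^{1/4}\ll n\le T^{3/10}$. From $V_n$ and the $\Pi_i$, the server can estimate every $K_{ji}\Pi_i$ in polynomial time with error $O_P(T^{1/4}/n)$. For plain rounding we require that no coordinate of any $\dot h_j$ vanish.*
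2. *If $n\ll T^{1/4}$, then $V_n$ is simulable from $(h_j,\dot h_j)_j$.*
3. *If $n\ll T^{3/10}$ and rounding is dithered, then $V_n$ is simulable from $(h_j,\dot h_j,K_{ji}\Pi_i)_{i,j}$.*

Parts 1 and 2 locate the threshold. Part 3 shows that the blocks $K_{ji}\Pi_i$ account for everything that leaks when it is crossed. The next theorem turns the full kernel into features.

**Theorem C.3. Feature Recovery.** *Let $\hat K\to K$ in probability.*

1. *Let the victim be $h(x)=A\sigma(Wx)$, with both layers trained and $H$ hidden units. Suppose that*
$$d\ge2,\qquad H\le N,\qquad H\le\lfloor (k-2)^2/4\rfloor,$$
*and that $\sigma$ is real-analytic and nonpolynomial with $\sigma'>0$. For almost every $(A,W,X)$, a randomized polynomial-time algorithm given only $\hat K$ and $H$ returns every $\cos\angle(x_i,x_j)$ with error $O_P(\|\hat K-K\|)$.*
2. *Let the victim be a bias-free tanh network of any known depth, with Gaussian initialization in the parametrization of [3], and let $\|x_i\|=1$. For every $\varepsilon>0$ and suitably large hidden widths, with probability at least $1-\varepsilon$ over the initialization, the server recovers every cosine with error at most $\varepsilon+o_P(1)$.*

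For $k=64$, part 1 permits $961$ hidden units and any $d\ge2$. For normalized features, the cosines determine $X$ up to one orthogonal transformation, an ambiguity that no attack can remove [4].

**Theorem C.4. Balanced Replies.** *Under Assumptions B.1–B.4, suppose that replies are balanced, rounding is dithered, and the backward compressor is unbiased with fresh randomness. For each integer $p\ge0$, if*
$$n\ll T^{\frac12-\frac1{2p+3}},$$
*then $V_n$ is simulable from $(p+1)k$ numbers per sample. These numbers do not depend on $T$ and are locally continuous in $X$.*

The three theorems are proved in Section D. Together they give the following separation.

**Corollary C.5.** *Take a generic victim as in Theorem C.3(1), with every $g_i\neq0$ and the compressors of Theorem C.4. Under VFL-CZOFO, all cosines can be consistently estimated whenever $n\gg T^{1/4}$.*

*Put $r=\min\{d,\lfloor N/2\rfloor\}$. In either case below, every neighborhood of $X$ contains two feature matrices with different cosines whose views are within $o(1)$ in total variation:*

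1. *the protocol is VFL-CZOFO, $n\ll T^{1/4}$, and $r>4k+1$;*
2. *replies are balanced, $n\ll T^{1/2-1/(2p+3)}$, and $r>2(p+1)k+1$.*

*Proof:* For recovery, keep the first $\min\{n,T^{3/10}\}$ iterations and apply Theorems C.2(1) and C.3(1).

In both remaining cases the view is simulable from a continuous summary in $\mathbb R^{N(p+1)k}$, with $p=1$ in the first case. Perturb $X$ so that $x_1,\dots,x_r$ are linearly independent, and fix these vectors. The map $x\mapsto(\cos\angle(x,x_s))_{s\le r}$ has rank at least $r-1$. It is therefore injective on a small $(r-1)$-dimensional disc through each remaining $x_i$.

The product of these discs has dimension $(N-r)(r-1)>N(p+1)k$. By invariance of domain, two of its points have the same summary. Their cosines differ, and both views are within $o(1)$ of the same simulated law. ∎

### C.2 Comparison with Known Inference Attacks

**Malicious server.** Feature-space hijacking [5] reconstructs inputs by falsifying gradients. Our server follows the protocol, and its analysis takes place offline.

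**"Honest-but-curious" server.** The closest provable attacks we know concern linear client maps. Weng et al. [6] solve equations arising in logistic regression. Ye et al. [4] establish the orthogonal ambiguity and recover binary features. For nonlinear clients, UnSplit [7] and SDAR [8] are evaluated empirically, and SDAR uses auxiliary data. Our guarantee covers real-valued features, nonlinear clients and rounded messages. It needs no auxiliary data and comes with a matching lower bound on the observation time.

Section C.2 of [1] argues that features are safe because the server cannot choose the client's inputs. Our attack instead uses the replies as a probing signal, an idea taken from system identification [9].

**"Honest-but-colluded" parties.** The attack needs no collusion. By Definition C.1, the simulation results hold even if all other parties collude.

**Intrinsic differential privacy.** Gupta et al. [10] and Wang and Tang [11] study whether ZO randomness protects the data defining the queried loss. We study its effect on the party that receives the estimate.

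The argument of [1, Theorem C.4] models the reply as isotropic noise with variance bounded below. This means $\Pi_i=I$, the case in which the whole kernel leaks. Conversely, the proof of Lemma D.1 gives $(I-\Pi_i)v_t=(I-\Pi_i)g_i+o(1)$. So with memoryless replies, noiseless directions disclose the server's gradient and noisy directions disclose the client's kernel.

## D Leakage Analysis

### D.1 Lemmas

For memoryless replies, put
$$\Xi_i(t)=\sum_{s<t:\ (m_s,i_s)=(1,i)}\big[(\Lambda_s-I)g_i+\zeta_s\big].$$
These are independent random walks. Their steps are bounded and centered, have covariance $\Psi_i$, and lie in the range of $\Pi_i$ almost surely.

**Lemma D.1. Linear Response.** *If $\eta n\to0$, then uniformly in $t\le n$,*
$$S_i(t)=\frac{t}{MN}g_i+\Xi_i(t)+O(1+\eta n^2),\tag{1}$$
$$h_j(t)=h_j+\eta t\,\dot h_j-\eta\sum_iK_{ji}\Pi_i\,\Xi_i(t)+O(\eta+\eta^2n^2).\tag{2}$$

*Proof:* Each update has size $O(\eta)$ while its arguments remain in a compact neighborhood given by Assumption B.1. By induction they remain there through time $n$, and $\theta^t-\theta^0=O(\eta n)$. Table entries are within $O(\eta n+\sqrt\eta)$ of the initial embeddings. At a visit to $(1,i)$, therefore,
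$$v_s=\Lambda_sg_i+\zeta_s+O(\eta n+\sqrt\eta).$$
There are $t/(MN)+O(1)$ such visits before time $t$. Since $n\sqrt\eta\le1+\eta n^2$, summation gives Eq. 1. Next,
$$h_j(t)-h_j\overset{1)}=J_j(w_1^t-w_1^0)+O(\eta^2n^2)\overset{2)}=-\eta\sum_iK_{ji}S_i(t)+O(\eta^2n^2),$$
where 1) is Taylor's theorem, and 2) replaces each Jacobian in the updates by its initial value, from which it differs by $O(\eta n)$. Substituting Eq. 1 gives Eq. 2. □

**Lemma D.2. Playback.** *Suppose rounding is dithered. Let $\tilde h_j(t)$ be computable from a summary containing $(h_j)_j$ and from the other parties' data and randomness. If, in the real run,*
$$R_n=\frac1\eta\sum_{t<n:\ m_t=1}\|h_{i_t}(t)-\tilde h_{i_t}(t)\|^2\longrightarrow0\quad\text{in probability},$$
*then $V_n$ is simulable from that summary.*

*Proof:* In grid units, a coordinate $x$ is rounded to the integer $z$ with probability $b(z-x)$, where
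$$b(y)=\begin{cases}\frac34-y^2,&|y|\le\frac12,\\ \frac12\left(\frac32-|y|\right)^2,&\frac12\le|y|\le\frac32,\\0,&\text{otherwise.}\end{cases}$$
The function $\sqrt b$ is $2^{-1/2}$-Lipschitz, and each output law has at most three atoms. Write $\operatorname{Aff}(P,P')=\sum_z\sqrt{P(z)P'(z)}=1-\frac12\sum_z(\sqrt{P(z)}-\sqrt{P'(z)})^2$. Affinity is multiplicative over coordinates, so the compressor $\mathcal C$ satisfies
$$\operatorname{Aff}\big(\mathcal C(h),\mathcal C(h')\big)\ge1-\frac{3\|h-h'\|^2}{2\eta}.\tag{3}$$

The simulator generates the initial table and runs the protocol with $\mathcal C(\tilde h_{i_t}(t))$ as the victim's message. Condition on the initial table and on all randomness outside the victim. Each term of $R_n$ is then determined by the victim's earlier messages.

Fix $0<\varepsilon<2/3$. Define a hybrid run that uses the true embedding while the running sum in $R_n$, including the current term, is at most $\varepsilon$. Afterwards it uses $\tilde h$. The hybrid can be coupled to agree with the real run except with probability $\mathbb P(R_n>\varepsilon)=o(1)$.

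Along every history, the hybrid spends at most $\varepsilon$ in normalized squared distance from the simulator. We claim that, with budget $y$ remaining, their future messages have affinity at least $1-\frac32y$. This follows by backward induction from Eq. 3, since a step spending $x\le y$ gives
$$\left(1-\tfrac32x\right)\left(1-\tfrac32(y-x)\right)\ge1-\tfrac32y.$$
Their total variation distance is thus at most $\sqrt{2(1-\operatorname{Aff})}\le\sqrt{3\varepsilon}$. Let $T\to\infty$ and then $\varepsilon\to0$. □

For symmetric matrices, let $[U,U']$ be the symmetric bilinear map for which $[U,U]$ is the matrix of $2\times2$ minors of $U$. It vanishes at $U=U'$ when $U$ has rank one.

**Lemma D.3. Independent Minors.** *Let $H\le\lfloor(k-2)^2/4\rfloor$, $U_0=I$, and $U_l=a_la_l^\top$ for $1\le l\le H$. For almost every $(a_1,\dots,a_H)$, the matrices $[U_0,U_0]$ and $[U_l,U_{l'}]$, $0\le l<l'\le H$, are linearly independent. In that case $U_0,\dots,U_H$ are also independent.*

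*Proof:* First allow $U_0$ to be any symmetric matrix. Up to a fixed nonzero factor, $[aa^\top,a'a'^\top]$ represents the quadratic form $(a^\top Ya')^2$ in the entries of a skew-symmetric matrix $Y$.

Reserve two coordinates $0,0'$, and split the others into two groups as evenly as possible. Take $U_0=e_0e_0^\top+e_{0'}e_{0'}^\top$. Choose the $a_l$ among the vectors $a_{\alpha\beta}=e_\alpha+e_\beta$, with $\alpha$ in the first group and $\beta$ in the second. Then
$$a_{\alpha\beta}^\top Ya_{\alpha'\beta'}=y_{\alpha\alpha'}+y_{\alpha\beta'}-y_{\alpha'\beta}+y_{\beta\beta'}.$$
Each quadratic form on our list has a monomial that occurs in no other:

- $y_{00'}^2$ for $[U_0,U_0]$;
- $y_{0\alpha}y_{0\beta}$ for $[U_0,U_{\alpha\beta}]$;
- $y_{\alpha\beta'}y_{\alpha'\beta}$ for $[U_{\alpha\beta},U_{\alpha'\beta'}]$.

The forms are therefore independent. They remain so after a small perturbation makes $U_0$ positive definite. A simultaneous congruence acts invertibly on minors and can send $U_0$ to $I$. Hence some maximal minor of the list, with $U_0=I$, is a nonzero polynomial in $(a_l)$. This proves the first claim.

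For the second, apply $[U_0,\cdot\,]$ to any linear relation among the $U_l$. □

### D.2 Estimate the Kernel

We prove Theorem C.2(1), so $\eta^{-1/2}\ll n\le\eta^{-3/5}$. Let $D=\sum_i\operatorname{rank}\Pi_i$. The server knows
$$Z(t)=(\Pi_iS_i(t))_{i\le N}\in\mathbb R^D,$$
written in orthonormal bases of the ranges. Put $z=(\Pi_ig_i)_i/(MN)$. Since $\eta n^2\ll\sqrt n$, Eq. 1 and Donsker's theorem give
$$\frac{Z(\lfloor nu\rfloor)-nuz}{\sqrt n}\Rightarrow B(u),\qquad0\le u\le1,\tag{4}$$
where $B$ is a nondegenerate Brownian motion in $\mathbb R^D$.

Fix $j$ and one coordinate of its embedding, and suppress the coordinate. Let $\kappa\in\mathbb R^D$ be the corresponding row of $(K_{ji}\Pi_i)_i$. By Lemma D.1,
$$h_j(t)=\lambda_0+\lambda_1t-\eta\langle\kappa,Z(t)\rangle+O(\eta^2n^2),\tag{5}$$
where $\lambda_0,\lambda_1$ do not depend on $t$.

Divide $[0,n)$ into $Q=D+2$ equal intervals. From interval $s$ the server extracts one measurement $(y_s,\bar t_s,\bar Z_s)$.

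**For dithered rounding,** it averages the message, $t$ and $Z(t)$ over the visits to $(1,j)$ in that interval. There are $\Theta(n)$ visits. The rounding errors are martingale differences of size $O(\sqrt\eta)$, so their average is $O_P(\sqrt{\eta/n})$.

**For plain rounding,** it takes the first visit $\bar t_s$ after the midpoint of the interval at which the message differs from the preceding message for $j$. It sets $y_s$ to the mean of these two messages, and $\bar Z_s=Z(\bar t_s)$.

By Eq. 2, $h_j(t)=h_j+\eta t\dot h_j+O_P(\eta\sqrt n)$ uniformly. Since $\dot h_j\ne0$ and $\eta n\gg\Delta$, such a visit occurs within $o_P(n)$ of the midpoint. Between consecutive visits the embedding moves by $O(\eta)\ll\Delta$. Thus $y_s$ is the cell boundary just crossed, and
$$|y_s-h_j(\bar t_s)|=O(\eta)=O(\sqrt{\eta/n}).$$

In both cases the server solves the square system
$$y_s=\hat\lambda_0+\hat\lambda_1\bar t_s-\eta\langle\hat\kappa,\bar Z_s\rangle,\qquad s=1,\dots,Q.$$
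Absorb $z$ into $\hat\lambda_1$ and rescale, so that the last $D$ unknowns are $-\eta\sqrt n\,\hat\kappa$. The matrix of the system then has rows
$$\left(1,\ \bar t_s/n,\ (\bar Z_s-\bar t_sz)^\top/\sqrt n\right).$$

By Eq. 4 this matrix converges in law. Its first two columns tend to the independent vectors $(1)_s$ and $((s-\frac12)/Q)_s$. The remaining block tends to the averages of $B$ over the $Q$ intervals, or to its values at their midpoints. Either Gaussian block has a density on $\mathbb R^{Q\times D}$. The limit is therefore almost surely invertible, and the inverse of the matrix is $O_P(1)$. Consequently,
$$\|\hat\kappa-\kappa\|\overset{1)}=O_P\!\left(\frac{\sqrt{\eta/n}+\eta^2n^2}{\eta\sqrt n}\right)\overset{2)}=O_P\!\left(\frac{T^{1/4}}n\right),$$
where 1) combines Eq. 5 with the measurement error, and 2) uses $n\le\eta^{-3/5}$. Repeating this for all $Nk$ coordinates proves part 1.

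### D.3 Simulate the View

For part 3, apply Lemma D.2 to
$$\tilde h_j(t)=h_j+\eta t\dot h_j-\eta\sum_iK_{ji}\Pi_i\Xi_i(t).$$
The other parties can compute $g_i$ from $h_i$, and hence can compute $\Xi_i$. By Eq. 2,
$$R_n=O(\eta n+\eta^3n^5),$$
which vanishes when $n\ll T^{3/10}$.

For part 2 with dithering, omit the last term of $\tilde h_j(t)$. Since $\mathbb E\|\Xi_i(t)\|^2=O(n)$, this adds $O(\eta n^2)=o(1)$ to the bound on $\mathbb ER_n$.

For part 2 with plain rounding, every embedding moves by $O(\eta n)=o(\Delta)$. The random offset places a cell boundary that close to some initial coordinate with probability $o(1)$. Otherwise the victim only repeats its initial messages, which the simulator can do as well. This establishes Theorem C.2. ∎

### D.4 Extract the Features from the Kernel

**For part 1 of Theorem C.3,** let $a_l$ be the columns of $A$ and $\omega_l^\top$ the rows of $W$. Differentiating in both layers gives
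$$K_{ji}=\langle\sigma(Wx_j),\sigma(Wx_i)\rangle I+\sum_{l=1}^HC^l_{ji}U_l,\qquad C^l_{ji}=\langle x_j,x_i\rangle\,\sigma'(\omega_l^\top x_j)\,\sigma'(\omega_l^\top x_i).\tag{6}$$

We first show that $C^1,\dots,C^H$ are generically independent. The $\omega_l$ are generically nonzero and pairwise nonparallel. The powers $(\omega_l^\top x)^m$ are then independent for every $m\ge H-1$: restrict to a generic plane and use a Vandermonde determinant. Since $\sigma'$ has nonzero Taylor coefficients of arbitrarily high order, the functions $\sigma'(\omega_l^\top x)$ are independent.

By analyticity, $(\sigma'(\omega_l^\top x_j))_{j,l\le H}$ is invertible for almost every $X$. The matrix $(C^l_{j1})_{j,l\le H}$ differs from it by generically nonzero row and column factors. This proves independence.

We now isolate the rank-one matrices $U_l$ through their minors. This device is due to De Lathauwer [12]; see also [13]. Lemma D.3 supplies the genericity needed in the presence of the identity term. Let $\bar U_l$ be the traceless part of $U_l$.

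1. Compute the span $\mathcal U_0$ of the traceless parts of all $K_{ji}$. By Eq. 6, the independence of the $C^l$ and Lemma D.3, it has basis $\bar U_1,\dots,\bar U_H$. Put $\mathcal U=\mathcal U_0\oplus\mathbb RI$.
2. Compute the null space of the linear map induced by $[\cdot,\cdot]$ on $\operatorname{Sym}^2\mathcal U$. By Lemma D.3 it equals $\operatorname{span}\{U_l\otimes U_l:1\le l\le H\}$.
3. Project two independent Gaussian tensors onto this null space, and take traceless parts in both factors. This gives operators $\sum_lz_l\bar U_l\otimes\bar U_l$ and $\sum_lz'_l\bar U_l\otimes\bar U_l$ on $\mathcal U_0$. Almost surely they are invertible and the ratios $z_l/z_l'$ are distinct. Their generalized eigenvectors are therefore the dual basis of $(\bar U_l)$, up to order and scale.
4. Take the inner product of each unit eigenvector with all $K_{ji}$. The result is a nonzero multiple of one $C^l$. Since $C^l$ is positive semidefinite and nonzero, its trace fixes the sign.

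Because $\sigma'>0$,
$$\cos\angle(x_i,x_j)=\frac{C^l_{ji}}{\sqrt{C^l_{ii}C^l_{jj}}},\tag{7}$$
and the unknown positive multiple cancels.

Given $\hat K$, symmetrize its blocks and use $H$-dimensional singular subspaces in steps 1 and 2. At the true input, the relevant singular values are separated from the others, the generalized eigenvalues are simple, and the denominators in Eq. 7 are positive. For almost every choice of the Gaussian tensors, the output is thus a locally Lipschitz function of $\hat K$. This gives the stated error.

**For part 2,** we use [3, Theorem 1] with bias scale zero. As the hidden widths tend to infinity sequentially, the initial kernel converges in probability to $\Theta_L(c)I$, where $L$ is the depth, $c=\langle x_i,x_j\rangle$, and
$$\Theta_1=\Sigma_1=c/d,\qquad \Sigma_{l+1}=\mathbb E\,\sigma(G)\sigma(G'),\qquad \Theta_{l+1}=\Theta_l\,\mathbb E\,\sigma'(G)\sigma'(G')+\Sigma_{l+1}.$$
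Here $(G,G')$ is centered Gaussian with variances $\Sigma_l(1)$ and covariance $\Sigma_l(c)$.

Since tanh is odd, Hermite expansion and induction show that $\Theta_L$ is a nonzero odd power series with nonnegative coefficients. It is continuous and strictly increasing on $[-1,1]$. Clip $\operatorname{tr}\hat K_{ji}/k$ to its range and apply its continuous inverse. This establishes Theorem C.3. ∎

### D.5 Cancel the Noise over a Period

We prove Theorem C.4. Let
$$F=\left(\nabla_{w_0}f,\ \tfrac1M\nabla_{w_1}f,\ \dots,\ \tfrac1M\nabla_{w_M}f\right),$$
and let $\vartheta$ solve $\vartheta'=-F(\vartheta)$ with $\vartheta(0)=\theta^0$. Write $\vartheta_t=\vartheta(\eta t)$. Condition on the grid offset and on all the server's directions and matrices $\Lambda_t$. As in Lemma D.1, the run stays in the smooth neighborhood.

Every table entry is at most $2MN$ iterations old. The row used at time $t$ therefore equals the current embeddings plus $e_t+O(\eta)$, where $e_t$ stacks the rounding errors stored in that row. Since $\|e_t\|^2=O(\eta)$, Taylor's theorem gives
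$$\theta^{t+1}=\theta^t-\eta F_t(\theta^t)-\eta G_t(\theta^t)\binom{e_t}{\gamma_t}+O(\eta^2).\tag{8}$$
Here $F_t$ is the update direction with current, unrounded embeddings and reply matrix $\Lambda_t$. The maps $F_t$ and $G_t$ are deterministic, uniformly bounded and uniformly Lipschitz.

By balance, $F_t$ averages to $F$ over each period. Comparing with the differential equation costs $O(\eta^2)$ per complete period and $O(\eta)$ for the last incomplete one. Hence
$$\vartheta_t=\theta^0-\eta\sum_{s<t}F_s(\vartheta_s)+O(\eta).$$
Subtracting this from the sum of Eq. 8 yields
$$\|\theta^t-\vartheta_t\|_{L^2}\le C\eta\sum_{s<t}\|\theta^s-\vartheta_s\|_{L^2}+\eta\underbrace{\Big\|\sum_{s<t}G_s(\vartheta_s)\binom{e_s}{\gamma_s}\Big\|_{L^2}}_{a)}+C\eta .$$

For a), group the terms by the compression event that produced them. Each error is used a bounded number of times, so its total coefficient is bounded and deterministic. The errors are martingale differences of size $O(\sqrt\eta)$. Thus a) is $O(\sqrt{\eta(n+1)})=O(1)$, and Gronwall's inequality gives
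$$\|\theta^t-\vartheta_t\|_{L^2}=O(\eta),\qquad t\le n.$$

Take as the summary the Taylor coefficients at $0$, of orders $0,\dots,p$, of the curves $u\mapsto h_{1,j}(\vartheta(u))$. They do not depend on $T$, and they are locally continuous in $X$ by Assumption B.1. Let $\tilde h_j(t)$ be the Taylor polynomial evaluated at $u=\eta t$. Then
$$\mathbb ER_n=O\!\left(\eta n+\eta^{2p+1}n^{2p+3}\right),$$
which vanishes when $n\ll T^{1/2-1/(2p+3)}$. Lemma D.2 now gives Theorem C.4. ∎

## E Extensions and Scope

**Independent Sampling.** The $T^{1/4}$ threshold for VFL-CZOFO with all $g_i\ne0$ also holds when the pairs $(m_t,i_t)$ are i.i.d. uniform. Include the centered sampling noise in $\Xi$. Its steps are then i.i.d., with covariance at least $\operatorname{diag}(\Psi_i)/(MN)$, so Eqs. 1, 2 and 4 still hold. Visits equidistribute, and their gaps are $O_P(\log n)$. The error at a cell crossing becomes $O_P(\eta\log n)$, which is still $O_P(\sqrt{\eta/n})$. The proofs of Theorem C.2(1) and (2) are otherwise unchanged. Theorem C.4 uses epochs, because independent sampling introduces a random walk of its own.

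**Linear and ReLU Clients.** For the linear clients of [1, Sections E.4–E.5], $K_{ji}=\langle x_j,x_i\rangle I$, so the server obtains the Gram matrix directly. For a two-layer ReLU client with generic $A$ and the width bound of Lemma D.3, suppose the $N\times H$ matrix of activation patterns has rank $H$. The diagonals of the $C^l$ are then independent, so the algorithm of Section D.4 applies. It recovers the cosine of every pair of samples sharing an active unit.

**Cost of ZO without Replacement.** This variant has the same message sizes and loss evaluations as VFL-CZOFO, and it keeps the dependence of the convergence rate on $T$. Suppose $f$ is bounded below and the first two derivatives of the embeddings and losses are globally bounded. By Eq. 8, a period of $P$ iterations moves $\theta$ by $-\eta PF(\theta)+O(\eta^{3/2})$. It therefore changes $f$ by at most $-c\eta\|\nabla f\|^2+C\eta^2$. Summing gives $\frac1T\sum_{t<T}\|\nabla f(\theta^t)\|^2=O(T^{-1/2})$.

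**Scope.** The results are asymptotic in $T$ for a fixed instance. The attack on the full kernel needs at least $Nk+2$ visits per sample, so it concerns the regime of the convergence theorem in [1], rather than its short experiments at fixed bit widths. Theorem C.4 does not assert differential privacy or secrecy beyond its stated time window.
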